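# The Square-Root Price of Confidence in Quantum Shadow Tomography

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Shadow tomography* is the task of estimating a known list of expectation values from copies of an unknown quantum state. Suppose that $m$ copies suffice for a given list, on every state, at accuracy $\varepsilon$ and failure probability $1/3$. For commuting projectors and small $\varepsilon$, failure probability $\delta$ then costs $O(m+\log(1/\delta)/\varepsilon^2)$ copies. For general lists, repetition gives $O(m\log(1/\delta))$.

We show that the general answer lies between these two laws. For every finite list, in every finite dimension,
$$O\left(m\sqrt{\log(1/\delta)}+\frac{\log(1/\delta)}{\varepsilon^2}\right)$$
copies give accuracy $8\varepsilon$ and failure probability $\delta$. We also construct lists of projectors for which this bound is tight at constant accuracy whenever $\log(1/\delta)=O(m^2)$. Thus the additive law of classical statistics fails by a polynomial factor, even with unrestricted collective measurements. These lists are doubly exponentially long, and our results do not determine the optimal dependence on the number of observables.

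The lower bound uses a tree of mutually unbiased bases that can be read only through collisions. The upper bound rests on a dimension-free operator inequality for subsampled tests and on a normalization procedure for measurements that may abstain.

## 1 Introduction

Aaronson [1] asked how many copies of a state $\rho$ are needed to estimate $\operatorname{Tr}(E\rho)$ for every $E$ in a known list $\mathcal F$. Jeronimo, Huang, and Liu [2], and independently Grewal et al. [3], proved that a list of $M$ observables needs at most
$$O\left(\varepsilon^{-2}\log(2M)\log(2M/\delta)\right) \tag{1}$$
copies in any dimension. A particular list may be far easier than its length suggests, so we study the cost of each list separately.

**Definition 1.1 (Copy complexity).** Let $\mathcal F$ be a finite list of observables $0\preceq E\preceq I$ on a finite-dimensional space $\mathcal H$. Write $T_{\mathcal F}(\varepsilon,\delta)$ for the least $T$ such that some finite-outcome POVM on $\mathcal H^{\otimes T}$, with outputs $Z\in[0,1]^{\mathcal F}$, satisfies
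$$\mathbb P_\rho\left[\max_{E\in\mathcal F}|Z_E-\operatorname{Tr}(E\rho)|>\varepsilon\right]\le\delta\qquad\text{for every state }\rho.$$

A list of commuting projectors is a set system, with some VC dimension $D$. Empirical frequencies succeed with $O((D+\log(1/\delta))/\varepsilon^2)$ samples [4], and learning a distribution on a shattered set takes $\Omega((D-1)/\varepsilon^2)$. For such lists and small $\varepsilon$,
$$T_{\mathcal F}(\varepsilon,\delta)=O\left(T_{\mathcal F}(\varepsilon,1/3)+\frac{\log(1/\delta)}{\varepsilon^2}\right). \tag{2}$$
In contrast, Eq. (1) obtains confidence by repeating a whole measurement, which multiplies its cost. We determine how much of that multiplication can be avoided for a general list.

### 1.1 Our result

All logarithms are natural.

**Theorem 1.2 (Square-root amplification).** *There is a universal constant $C$ such that, for every finite list $\mathcal F$, every $0<\varepsilon\le1/8$, and every $0<\delta\le1/3$,*
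$$T_{\mathcal F}(8\varepsilon,\delta)\le C\left(T_{\mathcal F}(\varepsilon,1/3)\sqrt{\log(1/\delta)}+\frac{\log(1/\delta)}{\varepsilon^2}\right).$$

**Theorem 1.3 (The square root is necessary).** *For every integer $N\ge2$ there is a finite list of projectors $\mathcal F_N$ with the following properties.*

1. *For every $0<\varepsilon<1$, $T_{\mathcal F_N}(\varepsilon,1/3)\le C_\varepsilon\sqrt N$, where $C_\varepsilon$ depends only on $\varepsilon$.*
2. *For every $0<\delta\le1/3$, $T_{\mathcal F_N}(1/3,\delta)\ge\frac12\min\{N,\sqrt{N\log(1/\delta)}\}$.*

Together the theorems give
$$T_{\mathcal F_N}(1/3,\delta)=\Theta\left(\sqrt{N\log(1/\delta)}\right)\qquad\text{for }e^{-N}\le\delta\le1/3.$$
At $\log(1/\delta)=\sqrt N$, Eq. (2) would predict $O(N^{1/2})$ copies, whereas $\Theta(N^{3/4})$ are needed. In particular, no parameter $D(\mathcal F)$ makes the formula $\Theta(D+\log(1/\delta))$ valid for all lists at a fixed accuracy $\varepsilon\le1/3$.

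The separation also appears at constant confidence. Let $\mathcal F^{[L]}$ be the list on $\mathcal H^{\otimes L}$ obtained by placing each member of $\mathcal F$ on each of the $L$ subsystems.

**Corollary 1.4 (The cost of a union bound).** *For every finite list $\mathcal F$, $0<\varepsilon\le1/8$, and $L\ge2$,*
$$T_{\mathcal F^{[L]}}(8\varepsilon,1/3)=O\left(T_{\mathcal F}(\varepsilon,1/3)\sqrt{\log L}+\varepsilon^{-2}\log L\right).$$
*Moreover, $T_{\mathcal F_N^{[L]}}(1/3,1/3)\ge\frac12\min\{N,\sqrt{N\log L}\}$.*

Thus $2^m$ problems on separate subsystems, each solvable with $O(m)$ copies, can jointly require $\Theta(m^{3/2})$. For commuting projectors, $O(m)$ copies would suffice.

The length of $\mathcal F_N$ is doubly exponential in $N$. We therefore do not settle whether Eq. (1) can be improved to $O(\varepsilon^{-2}\log(M/\delta))$. We also make no claim of computational efficiency.

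### 1.2 Relation to previous work

**Shadow tomography.** Recent work treats dimension-free copy bounds [2, 3], online queries [5], and polynomial-time algorithms [6]. Grewal et al. [3] ask whether noncommutativity can worsen a statistical rate by more than a constant factor. Theorem 1.3 shows that it does for the dependence on confidence. Their formulation in terms of $M$ is not resolved here.

**Collisions and subsampling.** The rate $\sqrt{N\log(1/\delta)}$ occurs in classical identity testing [7]. By Eq. (2), it cannot occur when estimating the probabilities of classical events at a constant-confidence cost of $\sqrt N$. We bring it into estimation using the bases of Wootters and Fields [8] and their two-design property. Theorem 3.2 is related in spirit to the classical subsampling reduction of Blanc and Valiant [9], and to Yang's bounds on long-range order without a one-particle condensate [10].

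**Recovery and normalization.** Lemma 4.2 adapts the random-prefix telescoping argument of [2] to the integral measurement of Beigi and Tomamichel [11]. Counting excitations goes back to Pickl [12] and was used for shadow tomography in [5]. Alternating smoothing with a Newton correction follows Nash [13]. Comparing two estimates on the observable that best separates them is the classical device of Yatracos [14].

### 1.3 Proof roadmap and organization

Section 2 constructs $\mathcal F_N$ and proves the lower bounds. A copy of the hard state occupies one of $N$ levels. Two copies on the same level can reveal all earlier levels, while copies on distinct levels above the first reveal nothing about the first.

The upper bound has three stages. Section 3 considers a test that succeeds with constant probability on all states near the true one. It shows that applying the test to a random $c/\sqrt S$ fraction of the input gives an effect bounded below, up to an error $e^{-S}$. Section 4 normalizes an effect of condition number about $e^s$ while creating fewer than $s$ excitations, again up to exponentially small error. Section 5 uses the first result to propose and check estimates, and the second to turn the checked proposals into a complete measurement.

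## 2 The tree family and its two measurements

### 2.1 Unbiased bases

For a prime $q\ge5$ and $x,k\in\mathbb F_q$, put
$$|\phi_{x,k}\rangle=q^{-1/2}\sum_{y\in\mathbb F_q}e^{2\pi i(xy^2+ky)/q}|y\rangle.$$
For each $x$ these vectors form an orthonormal basis. By the quadratic Gauss sum, vectors with different $x$ have squared overlap $1/q$.

**Lemma 2.1.** $\sum_{x,k}|\phi_{x,k}\rangle\langle\phi_{x,k}|^{\otimes2}\preceq2I$.

*Proof.* The entry at $(y_1,y_2),(y_3,y_4)$ is one if the two pairs have equal sums and equal sums of squares, and zero otherwise. In odd characteristic this means that the pairs agree as multisets. The matrix is therefore a direct sum of all-ones blocks of size at most two. ∎

### 2.2 The observables

Let $q_i$ be the least prime that is at least $\max\{5,q_1\cdots q_{i-1}\}$. Consider the tree of depth $N$ whose nodes at depth $i$ are the sequences $(k_1,\dots,k_i)$ with $k_j\in\mathbb F_{q_j}$. Give the nodes $v$ at depth $i-1$ distinct labels $x(v)\in\mathbb F_{q_i}$.

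Set $\mathcal H=\bigoplus_{i=1}^N\mathbb C^{q_i}$, and call the $i$-th summand *level $i$*. For a node $u=(v,k_i)$ at depth $i$, let $P_u$ project onto $|\phi_{x(v),k_i}\rangle$ in level $i$. The children of $v$ thus index a basis of that level. Define
$$E_u=\sum_{j=1}^iP_{u_{\le j}},\qquad\mathcal F_N=\{E_k:k\text{ is a leaf}\}.$$
Each $E_u$ is a projector.

We use two measurements on copies that lie in level $i$.

- The *pair measurement* reports a node $v$ at depth $i-1$ with effect $\frac12\sum_{u\text{ child of }v}P_u\otimes P_u$. Lemma 2.1 lets us complete it with an outcome that reports nothing.
- The *triple measurement* applies the pair measurement to two copies. If the result is $v$, it measures a third copy in the basis of children of $v$ and reports the child obtained.

### 2.3 Constant-confidence estimation

Put $\beta=\varepsilon^2/18$ and $\alpha=\varepsilon^3/54$. In steps 1 and 2 below, we first measure the level of each copy.

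**Algorithm 1 (Estimation from collisions).**

1. Repeat $\lceil(12/\beta)\log(12/\beta)\rceil$ times: draw a Poisson number of copies with mean $\sqrt{2N/\beta}$. On every level that receives at least two copies, perform one pair measurement.
2. Repeat $\lceil\alpha^{-1}\log(12/\alpha)\rceil$ times: draw three copies. If they share a level, perform the triple measurement.
3. Call the root, the reported nodes, and their ancestors *known*. Use Eq. (1) to estimate $\operatorname{Tr}(E_u\rho)$ for all known $u$, with accuracy $\varepsilon/3$ and failure probability $1/12$.
4. For each leaf, output the estimate for the deepest known node on its path.

*Proof of Theorem 1.3(1).* Abort if step 1 requests more than twelve times its expected number of copies. This has probability at most $1/12$. There are then $O_\varepsilon(N^{3/2})$ known nodes, so the algorithm uses $O_\varepsilon(\sqrt N)$ copies in total.

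Let $p_i$ be the probability of level $i$, and let $\rho_i$ be the corresponding conditional state. For $u$ at depth $i$ and $v$ at depth $i-1$, set
$$f_u=\operatorname{Tr}(P_u\rho_i),\qquad\nu(v)=\frac{p_i}2\sum_{u\text{ child of }v}f_u^2.$$
Give the leaves mass zero. By Lemma 2.1, $\nu$ has total mass at most one.

Call a node *heavy* if some downward path starting there has mass at least $\beta$. Ancestors of heavy nodes are heavy. For each heavy node with no heavy child, choose one such path. The chosen paths are disjoint, so there are at most $1/\beta$ of them. If a node is reported on each, then all heavy nodes are known.

A Poisson variable of mean $\mu$ is at least two with probability at least $\min\{1,\mu^2\}/6$. Hence, when $p_i\ge\beta/(2N)$, one round of step 1 reports a given $v$ at depth $i-1$ with probability at least $\nu(v)/6$. The other levels contribute mass at most $\beta/2$. Levels behave independently, so one round misses a chosen path with probability at most $e^{-\beta/12}$. All heavy nodes are therefore known except with probability $1/12$.

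One round of step 2 reports $u$ with probability at least $(p_if_u)^3/2$. This is at least $\alpha$ when $p_if_u\ge\varepsilon/3$. There are at most $1/\alpha$ such nodes, and all are reported except with probability $1/12$.

Suppose none of the four failures occurs. Fix a leaf $k$, and let $j$ be the depth of the deepest known node on its path. If $j=N$, step 3 suffices. Otherwise $k_{\le j+1}$ is not known, and Cauchy–Schwarz gives
$$0\le\operatorname{Tr}\big((E_k-E_{k_{\le j}})\rho\big)=\sum_{i>j}p_if_{k_{\le i}}\le\frac\varepsilon3+\Big(2\sum_{i\ge j+2}\nu(k_{\le i-1})\Big)^{1/2}\le\frac{2\varepsilon}3.$$
The error from step 3 brings the total to at most $\varepsilon$. ∎

### 2.4 Collision-free samples

Choose a uniformly random leaf $k$ and set $\rho_k=E_k/N$. The levels of its copies are independent and uniform, and are independent of $k$. Call a sample *blind* if its levels are distinct and none equals one.

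**Lemma 2.2.** *Conditioned on any blind sequence of levels, the sample is independent of $k_1$. For $n\le N/2$, a sample of $n$ copies is blind with probability at least $e^{-2n^2/N}$.*

*Proof.* Let $i\ge2$ be the highest occupied level, and condition on $k_1,\dots,k_{i-1}$. This fixes every copy on a lower level. Averaging over $k_i$ makes the remaining copy maximally mixed on level $i$. Remove that copy and repeat. For the probability, $\prod_{j=1}^n(1-j/N)\ge e^{-n(n+1)/N}\ge e^{-2n^2/N}$. ∎

*Proof of Theorem 1.3(2).* We have $\operatorname{Tr}(E_k\rho_k)=1$. If $k'_1\ne k_1$, unbiasedness gives $\operatorname{Tr}(E_{k'}\rho_k)\le1/5$. Thus the largest coordinate of any $1/3$-accurate output identifies $k_1$.

On a blind sample, any guess of $k_1$ is wrong with probability $4/5$. A strategy with $n\le N/2$ copies therefore has
$$\delta\ge\tfrac45e^{-2n^2/N}.$$
Since $\delta\le1/3$, this implies $n^2\ge\frac N4\log(1/\delta)$. ∎

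*Proof of the lower bound in Corollary 1.4.* Use independent random leaves on the $L$ subsystems. If $n$ is below the stated bound, each subsystem is independently blind with probability at least $1/L$. Condition on all levels and apply Lemma 2.2 to the first blind subsystem, if there is one. The failure probability is at least $\frac45(1-e^{-1})>1/3$. ∎

## 3 Coherent blocks and subsampling

### 3.1 Blocks, lifts, and excitations

Fix a finite dimension $d$, and write $x\cdot y=\sum_ix_iy_i$. Let $\gamma_t$ be the probability measure on $\mathbb C^d$ with density proportional to $e^{-|z|^2/t}$. A *block of size $t$* is the space $\mathcal B_t$ of entire functions in $L^2(\gamma_t)$, with norm $\|\cdot\|_t$. This is the Bargmann model of Fock space. Its reproducing formula is
$$\langle e^{b\cdot z},f\rangle_t=f(t\bar b), \tag{3}$$
so evaluation at $y$ has norm $e^{|y|^2/(2t)}$.

We identify $(\phi\cdot z)^k/\sqrt{k!\,t^k}$ with $\phi^{\otimes k}$, so degree counts particles. The coherent state
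$$|\phi\rangle_t=e^{\phi\cdot z-t|\phi|^2/2}$$
contains a Poisson number of particles, with mean $t|\phi|^2$, each in state $\phi/|\phi|$. The operators $a_i=\partial/\partial z_i$ satisfy $a_i|\phi\rangle_t=\phi_i|\phi\rangle_t$ and $[a_i,a_j^\dagger]=\delta_{ij}/t$.

The *splitting* $(Uf)(z_1,z_2)=f(z_1+z_2)$ is an isometry from $\mathcal B_{t+h}$ to $\mathcal B_t\otimes\mathcal B_h$. It sends $|\phi\rangle_{t+h}$ to $|\phi\rangle_t|\phi\rangle_h$, and
$$a^{(1)}U=a^{(2)}U=Ua. \tag{4}$$
The *lift* of an operator $Y$ on the two blocks is $Y^\uparrow=U^\dagger YU$. For $X$ on $\mathcal B_t$, write $X^{\uparrow t+h}=(X\otimes I)^\uparrow$. This applies $X$ after keeping each particle with probability $t/(t+h)$. Lifts are positive and unital, and they preserve expectations in coherent states.

Given a center $\psi$, define the *excitation number* on $\mathcal B_t$ by
$$\mathcal N=t\sum_i(a_i-\psi_i)^\dagger(a_i-\psi_i).$$
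The unitary $f\mapsto e^{\psi\cdot z-t|\psi|^2/2}f(z-t\bar\psi)$ translates coherent states by $\psi$, up to phases. It commutes with splitting and conjugates the degree operator to $\mathcal N$. We may therefore compute at $\psi=0$, where we see that splitting conserves the total excitation number and that
$$(|\psi\rangle_t\langle\psi|)^{\uparrow2t}=2^{-\mathcal N}.$$

**Lemma 3.1.** *If an effect $X$ on $\mathcal B_t$ accepts $|\psi\rangle_t$ with probability at least $1-b$, then $X^{\uparrow2t}\succeq\frac122^{-\mathcal N}-bI$.*

*Proof.* For a unit vector $v$, inserting $I=X+(I-X)$ gives $|\langle\psi|v\rangle|\le\|X^{1/2}v\|+\sqrt b$. Hence $X\succeq\frac12|\psi\rangle\langle\psi|-bI$. Now lift. ∎

### 3.2 The subsampling inequality

The next theorem reaches the same conclusion from constant acceptance probability, provided it holds throughout a neighborhood of $\psi$.

**Theorem 3.2.** *There is a universal $C_0$ with the following property. Let $S\ge1$ and $t\ge C_0t_0\sqrt S$. Suppose an effect $X$ on $\mathcal B_{t_0}$ accepts $|\phi\rangle_{t_0}$ with probability at least $3/5$ whenever $|\phi-\psi|\le3\sqrt{S/t}$. Then*
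$$X^{\uparrow t}\succeq\tfrac122^{-\mathcal N}-e^{-S}I.$$

We use two dimension-free Gaussian inequalities. The first is the dual transportation inequality of Bobkov and Götze [15]. For continuous real $f$ of at most quadratic growth,
$$\int\exp\Big(\inf_{\xi'}\big[f(\xi')+|\xi-\xi'|^2/\sigma\big]\Big)\,d\gamma_\sigma(\xi)\le\exp\int f\,d\gamma_\sigma. \tag{5}$$
The second is Nelson's hypercontractive inequality [16]. For entire $f$ and $r\ge2$, it reads
$$\|f\|_{L^r(\gamma_t)}\le\|f\|_{(r-1)t}. \tag{6}$$

*Proof of Theorem 3.2.* Translate and rescale so that $\psi=0$ and $t=1$. The small block then has size $\eta\le1/(C_0\sqrt S)$.

Fix a unit vector $v\in\mathcal B_1$. Put $\tau_yf=f(\cdot+y)$ and $F(y)=\|\tau_yv\|_{1/2}^2$, so that $F(0)=\langle v,2^{-\mathcal N}v\rangle_1$. We may assume $F(0)\ge e^{-S}$, and it suffices to prove $\langle v,X^{\uparrow1}v\rangle_1\ge F(0)/2$. We will project the discarded blocks so that the small block is left nearly coherent.

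*Choosing the projection.* Splitting off a block of size $1-r$ and evaluating it at $y$ gives
$$\|\tau_yv\|_r^2\le e^{|y|^2/(1-r)}\qquad(0<r<1). \tag{7}$$
Thus $F(y)e^{-3|y|^2}\le e^{-|y|^2}$, and the left side attains its maximum at some $\zeta$ with $|\zeta|^2\le S$. Set
$$w=\tau_\zeta v/\sqrt{F(\zeta)},\qquad\mu=3\bar\zeta.$$
Then $\|w\|_{1/2}=1$ and $|\mu|\le3\sqrt S$. Eq. (7) and maximality give $\|w\|_{3/4}^2\le e^{|\zeta|^2}/F(0)\le e^{2S}$. Expanding in homogeneous parts shows that $\log\|w\|_r^2$ is convex in $\log r$. Consequently,
$$\|w\|_{1/2+b}^2\le e^{10bS}\qquad(0\le b\le1/4). \tag{8}$$

On $\mathcal B_{1/2}$, the adjoint $\tau_y^\dagger$ is multiplication by $e^{2\bar y\cdot z}$, and $\tau_y\tau_y^\dagger=e^{2|y|^2}\tau_y^\dagger\tau_y$. Maximality of $\zeta$ therefore gives
$$\|\tau_yw\|_{1/2}\le|e^{\mu\cdot y}|e^{3|y|^2/2},\qquad\|\tau_y^\dagger w\|_{1/2}\le|e^{\mu\cdot y}|e^{5|y|^2/2}. \tag{9}$$

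Let $Q$ be the probability measure $|w|^2\gamma_{1/2}$, and define
$$u(z)=\langle w,\tau_zw\rangle_{1/2}=\int e^{2z\cdot\bar x}\,dQ(x). \tag{10}$$
Since $w\in\mathcal B_{3/4}$, the integral converges in $\mathcal B_\eta$ for $\eta\le1/6$.

Split $v$ into blocks of sizes $\frac12-\eta$, $\frac12$, and $\eta$. Project the first onto the normalized evaluation vector at $\zeta$, and the second onto $w$. The remaining vector is $e^{-|\zeta|^2/(1-2\eta)}\sqrt{F(\zeta)}\,u$. For $\eta\le1/6$, we obtain
$$\langle v,X^{\uparrow1}v\rangle_1\ge e^{-3|\zeta|^2}F(\zeta)\langle u,Xu\rangle_\eta\ge F(0)\langle u,Xu\rangle_\eta. \tag{11}$$

*Bounding the norm of $u$.* Put
$$g(z)=e^{-\mu\cdot z}u(z),\qquad H(z)=|e^{-\mu\cdot z}|\,\|\tau_zw\|_{1/2}.$$
Writing $u(\xi)=\langle\tau_{\xi-\xi'}^\dagger w,\tau_{\xi'}w\rangle_{1/2}$ and using Eq. (9), we find
$$|g(\xi)|^2\le H(\xi')^2e^{5|\xi-\xi'|^2}\qquad\text{for all }\xi,\xi'. \tag{12}$$
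Note that $g(0)=H(0)=1$. Eqs. (9) and (12) also show that $\log H$ has at most quadratic growth.

Set $\sigma=2\eta^2$ and $p=1/(5\sigma)$. Apply Eq. (5) to $f=p\log H^2$. The linear term of $\log H$ has mean zero, so Jensen's inequality and Eq. (8) give
$$\big\||g|^2\big\|_{L^p(\gamma_\sigma)}\le\int\|\tau_\xi w\|_{1/2}^2\,d\gamma_\sigma(\xi)=\|w\|_{1/2+\sigma}^2\le e^{10\sigma S}.$$
For $C_0$ large, $1/(p-1)\le10\sigma\le1/4$. With $p'=p/(p-1)$, Eqs. (6) and (8) give
$$\big\||w|^2\big\|_{L^{p'}(\gamma_{1/2})}\le\|w\|_{1/2+10\sigma}^2\le e^{100\sigma S}.$$
If $x$ has law $\gamma_{1/2}$, then $2\eta x$ has law $\gamma_\sigma$. Hölder's inequality now yields
$$\int|g(2\eta x)|^2\,dQ(x)\le e^{220\eta^2S}.$$
By Eqs. (3) and (10), Cauchy–Schwarz, and Eq. (9),
$$\|u\|_\eta^2=\int e^{2\eta\mu\cdot x}g(2\eta x)\,dQ(x)\le\|\tau_{\eta\bar\mu}^\dagger w\|_{1/2}\,e^{110\eta^2S}\le e^{\eta|\mu|^2+133\eta^2S}. \tag{13}$$

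*Comparing $u$ with a coherent state.* By Eq. (3), the overlap of $|\mu\rangle_\eta$ with $u$ is $e^{\eta|\mu|^2/2}g(\eta\bar\mu)$. Eq. (12) bounds $|g|$ by $e^{5/2}$ on the unit ball, so the Schwarz lemma gives $|g(y)-1|\le14|y|$ there. The squared overlap of $u/\|u\|_\eta$ with $|\mu\rangle_\eta$ is therefore at least
$$(1-42\eta\sqrt S)^2e^{-133\eta^2S}\ge0.99$$
for $C_0$ large. These two states are within trace distance $1/10$.

The hypothesis applies to $\mu$, and $\|u\|_\eta\ge|u(0)|=1$. Hence $\langle u,Xu\rangle_\eta\ge1/2$, and Eq. (11) finishes the proof. ∎

## 4 Normalization with few excitations

Call an operator *number-conserving* if it preserves the total number of particles, including those sent to auxiliary registers.

**Theorem 4.1.** *Let $s$ be a power of two, and let $G$ be a number-conserving operator on $\mathcal B_{n_0}$ with $e^{-s}I\preceq G\preceq2I$. There are an auxiliary space $\mathcal A$ and an operator $K$ from a block of size $O(n_0)$ to $\mathcal B_{n_0}\otimes\mathcal A$ such that:*

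1. $(1-e^{-s})I\preceq K^\dagger(G\otimes I)K\preceq I$.
2. *For every center $\psi$, the component of $K|\psi\rangle$ with at least $s$ excitations in $\mathcal B_{n_0}$ has squared norm at most $e^{-s}$.*

*The implied constant is universal.*

### 4.1 Implementations and their derivatives

An *implementation* is a number-conserving contraction $X$ from an input block to three registers: a base block $B=\mathcal B_{n_0}$, a witness block $W$, and an auxiliary space. With $G$ acting on $B$, we require
$$(a^B-a^W)G^{-1/2}X=0. \tag{14}$$
Its *defect* is $\|I-X^\dagger X\|$. Eq. (14) will let us bound the excitations of $B$ by inspecting $W$.

Put $\partial_iX=a_i^WX-Xa_i$. Let $\partial^qX$ be the column of all $\partial_{i_1}\cdots\partial_{i_q}X$, with the operator norm. For an operator on one block, $\partial_i$ denotes the commutator with $a_i$. The product rule gives
$$\|\partial^q(XY)\|\le\sum_{j=0}^q\binom qj\|\partial^jX\|\,\|\partial^{q-j}Y\|. \tag{15}$$
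Number conservation allows every identity below to be checked on one finite-dimensional input sector at a time.

**Lemma 4.2.** *For every $n>0$, there is an implementation with input size $n_0+10n$, witness size $9n$, defect zero, and $\|\partial X\|^2\le2s/n$.*

*Proof.* Let $t_-=n_0+9n$ and $t_+=n_0+10n$. For $t\in[t_-,t_+]$ and $\lambda>0$, set
$$G_t=G^{\uparrow t},\qquad R=(G_t+\lambda I)^{-1}.$$
Define $X_{t,\lambda}$ as follows. Split a block of size $t$ from the input and apply $R$ to it. Split that block into $B$, $W$, and a remainder, and apply $G^{1/2}$ to $B$. Send the unused blocks to the auxiliary space.

Let $X$ be the column of these maps over the measure $dt\,d\lambda/n$. Since $\int_0^\infty RG_tR\,d\lambda=I$, it is an isometry. Eq. (14) follows from Eq. (4).

The derivative $\partial_iX$ replaces $R$ by $[a_i,R]=-R[a_i,G_t]R$. Since $RG_tR\preceq R$,
$$(\partial X)^\dagger\partial X\preceq\frac1n\int_{t_-}^{t_+}D_t^{\uparrow t_+}\,dt,\qquad D_t=\int_0^\infty\sum_iR[a_i,G_t]^\dagger R[a_i,G_t]R\,d\lambda.$$

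This integral telescopes. Identify every block with Fock space. At size $t$, lifting has the particle-loss generator
$$\mathcal L_tY=\sum_i\left(a_i^\dagger Ya_i-\tfrac12\{a_i^\dagger a_i,Y\}\right),$$
which satisfies
$$\mathcal L_t(Y^\dagger Z)-\mathcal L_t(Y^\dagger)Z-Y^\dagger\mathcal L_tZ=\sum_i[a_i,Y]^\dagger[a_i,Z].$$
Take $Y=G_t+\lambda I$ and $Z=R$. Since $dG_t/dt=\mathcal L_tG_t$, we get
$$\mathcal L_tR-\frac{dR}{dt}=\sum_iR[a_i,G_t]^\dagger R[a_i,G_t]R.$$
Using $\log G_t=\int_0^\infty((1+\lambda)^{-1}I-R)\,d\lambda$, we conclude that
$$\frac d{dt}(\log G_t)^{\uparrow t_+}=\Big(\frac d{dt}\log G_t-\mathcal L_t\log G_t\Big)^{\uparrow t_+}=D_t^{\uparrow t_+}.$$
Every $\log G_t$ lies between $-sI$ and $(\log2)I$. The integral is therefore at most $2sI$. ∎

### 4.2 Cutoff and correction

The first operation controls higher derivatives at a small cost in defect.

**Lemma 4.3 (Cutoff).** *Let $X$ be an implementation whose witness has size greater than $h>0$, and let $\ell\ge p\ge1$ be integers. There is an implementation $X'$, with input larger by $h$ and witness smaller by $h$, such that*
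$$\|\partial^qX'\|\le\left(\frac{2(\ell+q)}h\right)^{q/2}\qquad\text{for all }q\ge0.$$
*Its defect exceeds that of $X$ by at most*
$$\left(\frac h{2(\ell-p+1)}\right)^p\|\partial^pX\|^2.$$

*Proof.* Split a fresh block $F$ of size $h$ from the enlarged input, and apply $X$ to the rest. Then split a block $V$ of size $h$ from the witness. Call the resulting map $\widetilde X$, regarding $F$ and $V$ as auxiliary.

The difference modes $b=\sqrt{h/2}\,(a^V-a^F)$ obey the canonical commutation relations. By Eq. (4),
$$\partial^q\widetilde X=(2/h)^{q/2}b^{\otimes q}\widetilde X,\qquad\|\partial^q\widetilde X\|\le\|\partial^qX\|.$$
Let $\Pi$ project onto at most $\ell$ particles in these modes, and put $X'=\Pi\widetilde X$. Since $\Pi$ acts only on auxiliary registers, Eq. (14) persists and $\partial^qX'=\Pi\,\partial^q\widetilde X$.

On the sector with $j$ difference particles, $(b^{\otimes q})^\dagger b^{\otimes q}=j(j-1)\cdots(j-q+1)$. Thus $\|\Pi b^{\otimes q}\|^2\le(\ell+q)^q$, which proves the derivative bound. Also,
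$$\|(I-\Pi)\widetilde X\|^2\le(\ell-p+1)^{-p}\|b^{\otimes p}\widetilde X\|^2,$$
which proves the defect bound. ∎

The second operation squares the defect.

**Lemma 4.4 (Correction).** *Suppose an implementation $X$ has defect $\Delta$ and $\|\partial^qX\|\le r^q$ for $0\le q\le p$. For every $h>0$, there is an implementation $X'$ with input larger by $h$, the same witness size, defect at most $\Delta^2$, and*
$$\|\partial^qX'\|\le\tfrac32\left(r+\sqrt{p/h}\right)^q\qquad(0\le q\le p).$$

*Proof.* Let $t$ be the input size of $X$, and let $U$ split $t+h$ into $t$ and $h$. Put
$$Y=I-X^\dagger X,\qquad D=Y^{\uparrow t+h},\qquad X'=(X\otimes I)U(I+D/2).$$
Then $0\preceq D\preceq\Delta I$ and $X'^\dagger X'=I-\frac34D^2-\frac14D^3$. Thus $X'$ is a contraction with defect at most $\Delta^2$. Eq. (14) is unchanged.

The map $U^\dagger$ retains the mean mode $\bar a=(ta^{(1)}+ha^{(2)})/(t+h)$ and projects the canonical difference modes $b$ onto their vacuum. Hence
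$$\partial^qD=U^\dagger(\bar a-a^{(2)})^{\otimes q}(Y\otimes I)U,\qquad\bar a-a^{(2)}=\sqrt{\frac t{h(t+h)}}\,b.$$
Since $\|U^\dagger b^{\otimes q}\|^2=q!$, we have $\|\partial^qD\|\le(p/h)^{q/2}$ for $q\le p$. Now apply Eq. (15). ∎

### 4.3 Geometric iteration

*Proof of Theorem 4.1.* Write $s=2^J$. For $0\le j\le J$, put
$$\epsilon_j=2^{-(J-j)/4},\qquad p_j=\lceil10\cdot2^j/\epsilon_j\rceil\le11s\epsilon_j^3.$$
Then $\sum_j\epsilon_j<7$. Fix a size $n$, to be chosen below, and define
$$r_0=\sqrt{44s/n},\qquad r_{j+1}=(1+3\epsilon_{j+1})r_j.$$
We construct implementations $X_j$ with defect at most $\frac14e^{-2^j}$ and
$$\|\partial^qX_j\|\le\tfrac32r_j^q\qquad(0\le q\le p_j). \tag{16}$$

For $X_0$, take the implementation in Lemma 4.2 and apply Lemma 4.3 with $h=n$, $p=1$, and $\ell=11s$. The defect is at most $1/11<1/(4e)$, and Eq. (16) holds.

Given $X_j$, write $\epsilon=\epsilon_{j+1}$ and apply Lemma 4.3 with
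$$h=\epsilon n,\qquad p=p_j,\qquad\ell=\lceil hr_j^2(1+\epsilon)/2\rceil+p_j.$$
The defect increases by at most
$$\tfrac94(1+\epsilon)^{-p_j}\le\tfrac94e^{-5\cdot2^j}\le\tfrac14e^{-2^j}.$$
Moreover, $p_{j+1}/h\le\epsilon^2r_j^2/4$. For $q\le p_{j+1}$, this gives
$$\frac{2(\ell+q)}h\le(1+\epsilon)r_j^2+\frac{6p_{j+1}}h\le(1+2\epsilon)^2r_j^2.$$
Lemma 4.4, with the same $h$ and with $p=p_{j+1}$, now produces $X_{j+1}$ with both required bounds.

The whole process removes less than $8n$ from the witness. The final input has size at most $n_0+25n$, and $r_J^2\le C_1s/n$ for a universal $C_1$.

Set $K=G^{-1/2}X_J$. Property 1 follows from the defect bound. For $\Phi=K|\psi\rangle$, Eq. (14) gives
$$(a^B-\psi)^{\otimes s}\Phi=G^{-1/2}(\partial^sX_J)|\psi\rangle.$$
Since $s\le p_J$, the excitation number on $B$ satisfies
$$\langle\Phi,\mathcal N(\mathcal N-1)\cdots(\mathcal N-s+1)\Phi\rangle\le\tfrac94e^s(C_1sn_0/n)^s.$$
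Dividing by $s!\ge(s/e)^s$ bounds the squared norm of the component with $\mathcal N\ge s$. Taking $n$ to be a sufficiently large constant multiple of $n_0$ proves property 2. ∎

## 5 High-confidence shadow tomography

Fix $\mathcal F$ and $\varepsilon$, and put $m=T_{\mathcal F}(\varepsilon,1/3)$. Let $s$ be a power of two and $S=6s$. We use blocks over $\mathbb C^d=\mathcal H\otimes\mathcal H'$, where $\mathcal H'$ is a copy of $\mathcal H$.

For a unit vector $\psi$, let $\theta_E=\langle\psi|E\otimes I|\psi\rangle$. Call an estimate $z$ *close* if $\|z-\theta\|_\infty\le2\varepsilon$, and *far* if $\|z-\theta\|_\infty>8\varepsilon$. The vector $\psi$ enters only the analysis. None of the measurements depends on it.

### 5.1 Proposals and challenges

**Lemma 5.1.** *There is a finite-outcome, number-conserving POVM $\{A_z\}$ on a block of size $O(m\sqrt s+s/\varepsilon^2)$ such that, for every unit $\psi$,*
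$$\sum_{z\text{ close}}A_z\succeq\tfrac122^{-\mathcal N}-e^{-6s}I.$$

*Proof.* On a block of size $t_0=O(m+1)$, measure the particle number. If it is at least $m$, run the given strategy on the $\mathcal H$ parts of $m$ particles. Otherwise return a fixed estimate.

Suppose $|\phi-\psi|\le\varepsilon$. The state $\phi/|\phi|$ is within trace distance $\varepsilon$ of $\psi$. The mean particle number of $|\phi\rangle_{t_0}$ is at least $t_0/4$, so we can choose $t_0$ to make a shortage have probability at most $1/15$. The output is then close with probability at least $3/5$.

Lift this POVM to size $\max\{C_0t_0\sqrt S,9S/\varepsilon^2\}$ and apply Theorem 3.2. ∎

We next use a second proposal to challenge the first.

**Lemma 5.2.** *On a block of size $n_0=O(m\sqrt s+s/\varepsilon^2)$, there are finitely many number-conserving effects $\{Q_z\}$ with $\sum_zQ_z\preceq I$ such that the following holds for every unit $\psi$:*
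$$\sum_zQ_z\succeq\tfrac142^{-\mathcal N}-2e^{-3s}I, \tag{17}$$
*and every vector $v$ with fewer than $s$ excitations satisfies*
$$\sum_{z\text{ far}}\langle v,Q_zv\rangle\le12\cdot2^se^{-3s}\|v\|^2. \tag{18}$$

*Proof.* For each pair of proposals $z,z'$, choose $E\in\mathcal F$ maximizing $|z_E-z'_E|$. Measure $E$ on the particles of a block of size $O(s/\varepsilon^2)$ and average the outcomes. Hoeffding's inequality and a Poisson tail bound make the result $\varepsilon$-accurate except with probability $e^{-6s}$.

*Object* to $z$ if the result differs from $z_E$ by more than $3\varepsilon$. Let $R_{z,z'}$ be the objection effect, lifted to a block twice as large.

If $z$ is close, the objection probability is at most $e^{-6s}$. If $z$ is far and $z'$ is close, then $|z_E-z'_E|>6\varepsilon$, so $|z_E-\theta_E|>4\varepsilon$. In that case Lemma 3.1 gives $R_{z,z'}\succeq\frac122^{-\mathcal N}-e^{-6s}I$.

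Define
$$\Gamma_z=\Big(\sum_{z'}A_{z'}\otimes R_{z,z'}\Big)^\uparrow.$$
For close $z$, its expectation in $|\psi\rangle$ is at most $e^{-6s}$. For far $z$, keep only the terms with $z'$ close. Lemma 5.1 and conservation of excitations give
$$\Gamma_z\succeq\tfrac142^{-\mathcal N}-2e^{-6s}I. \tag{19}$$

Let $O_z$ be the spectral projector of $\Gamma_z$ on $[0,e^{-3s}]$, and let $O'_z$ be its lift to a block twice as large. For close $z$, Markov's inequality and Lemma 3.1 give
$$O'_z\succeq\tfrac122^{-\mathcal N}-e^{-3s}I. \tag{20}$$
For far $z$, compressing Eq. (19) by $O_z$ gives $\|O_z2^{-\mathcal N/2}\|^2\le12e^{-3s}$. Thus, on vectors with fewer than $s$ excitations,
$$\|O_zv\|^2\le12\cdot2^se^{-3s}\|v\|^2. \tag{21}$$

Finally, set $Q_z=(A_z\otimes O'_z)^\uparrow$. These effects sum to at most $I$. Lemma 5.1 and Eq. (20) give Eq. (17). Splitting cannot create excitations, so Eq. (21) gives Eq. (18). ∎

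### 5.2 The normalized measurement

**Proposition 5.3.** *There is a finite-outcome POVM on a block of size $O(m\sqrt s+s/\varepsilon^2)$ whose output on $|\psi\rangle$ is $8\varepsilon$-accurate except with probability $36(2/e)^s$, for every unit $\psi$.*

*Proof.* Apply Theorem 4.1 to $G=\sum_zQ_z+e^{-s}I$. The effects $K^\dagger(Q_z\otimes I)K$ sum to at most $I$. Complete them with one additional outcome, which we count as failure.

Write $\Phi=K|\psi\rangle=\Phi_0+\Phi_1$, where $\Phi_0$ is the component with fewer than $s$ excitations in the base block. Theorem 4.1 gives $\|\Phi\|^2\le e^s$ and $\|\Phi_1\|^2\le e^{-s}$. By Eq. (18), a far output has probability at most
$$24\cdot2^se^{-3s}\|\Phi_0\|^2+2\|\Phi_1\|^2\le26e^{-s}.$$
Eq. (17), applied to $\Phi$, gives
$$\tfrac142^{-s}\|\Phi_0\|^2\le1+2e^{-3s}\|\Phi\|^2\le2.$$
Hence $\|\Phi\|^2\le8\cdot2^s+1$. The additional outcome has probability at most
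$$e^{-s}+e^{-s}\|\Phi\|^2\le10(2/e)^s.$$
Adding the two bounds proves the proposition. ∎

### 5.3 From blocks to copies

We use the random purification theorem of Tang, Wright, and Zhandry [17]. For each $k$, there is a channel that maps every $\rho^{\otimes k}$ to
$$\mathbb E_V\left[(|\psi_V\rangle\langle\psi_V|)^{\otimes k}\right].$$
Here $\psi_V=(I\otimes V)\psi$, the vector $\psi$ purifies $\rho$, and $V$ is a Haar-random unitary on $\mathcal H'$.

*Proof of Theorem 1.2.* Let $s$ be the least power of two with $36(2/e)^s\le\delta/2$. Then $s=O(\log(1/\delta))$. Let $t$ be the block size in Proposition 5.3.

Draw $k$ from the Poisson distribution of mean $t$, and apply the purification channel to $k$ copies. Averaged over $k$, the resulting state is
$$\mathbb E_V\,|\psi_V\rangle_t\langle\psi_V|.$$
Indeed, the uniform global phase of $V$ removes the terms of this average between different particle numbers. Every $\psi_V$ has $\theta_E=\operatorname{Tr}(E\rho)$. Proposition 5.3 therefore gives accuracy $8\varepsilon$ except with probability $\delta/2$.

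Abort if $k>2t+\log(2/\delta)$. Since $\mathbb Ee^k=e^{(e-1)t}$, this adds at most $\delta/2$ to the failure probability. The number of copies is now bounded on every run by
$$O\left(m\sqrt{\log(1/\delta)}+\frac{\log(1/\delta)}{\varepsilon^2}\right).\qquad∎$$

*Proof of the upper bound in Corollary 1.4.* Apply Theorem 1.2 to each subsystem, using the same global copies and failure probability $1/(3L)$. The measurements act on disjoint registers, and each receives independent copies of its reduced state. A union bound completes the proof. ∎

## References

[1] S. Aaronson. Shadow tomography of quantum states. *STOC*, 2018.

[2] F. G. Jeronimo, Q. Huang, and L. Liu. Dimension-free polylogarithmic quantum shadow tomography. arXiv:2608.06345, 2026.

[3] S. Grewal, A. Pelecanos, J. Spilecki, E. Tang, and J. Wright. Pretty good shadow tomography. arXiv:2610.06781, 2026.

[4] M. Talagrand. Sharper bounds for Gaussian and empirical processes. *Annals of Probability* 22, 1994.

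[5] S. Chen, R. O'Donnell, A. Pelecanos, and J. Wright. Online shadow tomography matching the classical bounds. arXiv:2607.29686, 2026.

[6] D. Li. The one and the many: Polynomial-time shadow tomography. arXiv:2612.32995, 2026.

[7] I. Diakonikolas, T. Gouleakis, J. Peebles, and E. Price. Sample-optimal identity testing with high probability. *ICALP*, 2018.

[8] W. K. Wootters and B. D. Fields. Optimal state-determination by mutually unbiased measurements. *Annals of Physics* 191, 1989.

[9] G. Blanc and G. Valiant. Adaptive and oblivious statistical adversaries are equivalent. *STOC*, 2025.

[10] C. N. Yang. Concept of off-diagonal long-range order and the quantum phases of liquid He and of superconductors. *Reviews of Modern Physics* 34, 1962.

[11] S. Beigi and M. Tomamichel. Lower bounds on error exponents via a new quantum decoder. arXiv:2310.09014, 2023.

[12] P. Pickl. A simple derivation of mean field limits for quantum systems. *Letters in Mathematical Physics* 97, 2011.

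[13] J. Nash. The imbedding problem for Riemannian manifolds. *Annals of Mathematics* 63, 1956.

[14] Y. G. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics* 13, 1985.

[15] S. G. Bobkov and F. Götze. Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. *Journal of Functional Analysis* 163, 1999.

[16] E. Nelson. The free Markoff field. *Journal of Functional Analysis* 12, 1973.

[17] E. Tang, J. Wright, and M. Zhandry. Conjugate queries can help. arXiv:2510.07622, 2025.
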